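\documentclass[11pt,letterpaper]{article}
\usepackage{mathtools,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title{From Demand Shocks to Demand Curves:\\ Service Fee Pricing with Nonseparable Demand and Nonconcave Revenue}
\author{Claude}
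\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform sets a service fee in a market with fluctuating supply and unknown inverse demand $f(Q,x)+\epsilon$. Ai, Simchi-Levi and Zhu found the optimal regret, $\sqrt T\wedge\sigma^{-2}$ at supply volatility $\sigma$, when $f$ is linear in quantity. They left the nonseparable case open. We solve it for demand shocks that are an unknown smooth transform of a Gaussian. The curve $f$ may come from any class of bounded effective dimension with bounded slopes, such as deep ReLU networks, and revenue need not be concave or unimodal. Up to logarithmic factors, the minimax regret is
\[
\sqrt T\ \wedge\ T^{1/4}\sigma^{-1}\ \wedge\ \sigma^{-3}.
\]
There are thus two phase transitions, and regret is polylogarithmic at every fixed positive volatility. One algorithm attains the rate without knowing $\sigma$, and a strategic buyer with discount factor $\gamma$ adds only $\tO(1/(1-\gamma))$. The reason is that a demand shock acts as a free price experiment of unknown size, and supply noise reveals its size. Without demand shocks, regret can be of order $\sqrt T$ however volatile supply is.
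\end{abstract}

\section{Introduction}
A delivery or ticketing platform earns a fee on each unit traded. Its revenue need not have a single peak. A low fee on a large volume and a high fee on a small volume may earn nearly the same amount, and which is better may depend on the weather, the hour and the sellers' costs. The platform must make this choice while learning demand from the trades that its own fees produce.

Ai, Simchi-Levi and Zhu \cite{ASZ24,ASZ25} showed that observed fluctuations in supply help. For inverse demand $\beta Q+f(x)+\epsilon$, they proved that the optimal regret over $T$ rounds is $\widetilde\Theta(\sqrt T\wedge\sigma^{-2})$, where $\sigma$ is the scale of the supply shock. Linearity in $Q$ does two jobs in that result. It lets a slope measured near today's price predict demand at every other price, and it makes revenue a concave quadratic. In \cite[Section 5.3]{ASZ25} the authors propose the general model $f(Q,x)+\epsilon$ and ask for regret bounds in it.

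There is reason to doubt that the benefit of volatility survives. Small supply shocks move the price within a small window, and a flexible model can hide a second revenue peak outside that window. Near a tie between two peaks, a small estimation error also causes a first-order loss.

We show that the benefit does survive, at a different rate. A demand shock $\epsilon$ has the same effect on quantity as a fee cut of size $\epsilon$. The market therefore visits distant parts of the demand curve without any help from the platform. The platform does not know the sizes of these implicit price changes. It can recover their distribution by watching how known shifts in supply move the distribution of quantity. For a class of fixed dimension, the resulting minimax rates are as follows, up to logarithms.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\sigma^2\le T^{-1/2}$ & $T^{-1/2}\le\sigma^2\le T^{-1/4}$ & $\sigma^2\ge T^{-1/4}$\\
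\midrule
$\beta Q+f(x)+\epsilon$ \ \cite{ASZ25} & $\sqrt T$ & $\sigma^{-2}$ & $\sigma^{-2}$\\
$f(Q,x)+\epsilon$ \ (this paper) & $\sqrt T$ & $T^{1/4}\sigma^{-1}$ & $\sigma^{-3}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Contributions.}
\textbf{(i)} We give an algorithm for nonseparable demand that attains the second row without knowing $\sigma$ or the law of the demand shock (Theorem~\ref{thm:upper}). It needs no concavity, margin, completeness or eluder-dimension condition.

\textbf{(ii)} We prove a matching lower bound in all three regimes (Theorem~\ref{thm:lower}). In particular, the inverse square law fails for nonlinear demand.

\textbf{(iii)} If revenue happens to fall quadratically away from its maximizer, the same algorithm recovers the rate $\sqrt T\wedge\sigma^{-2}$ (Theorem~\ref{thm:curved}).

\textbf{(iv)} We show that demand noise is needed. There is a demand class with polylogarithmic regret under Gaussian shocks and regret $\Omega(\sqrt T)$ when the shocks are removed (Theorem~\ref{thm:bounded}).

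\subsection{Related Work}
\paragraph{Instrumental Variables and Transformation Models.}
Nonparametric instrumental regression \cite{NP03} restricts a conditional mean and leads to an ill-posed inverse problem. Lin and Syrgkanis \cite{LS26} avoid the ill-posedness when the goal is a local policy improvement. Our goal is a global optimum, and we use full independence of the shock. Market clearing is then a transformation model, whose identification and estimation are studied in \cite{Hor96,CKK15}. That an independent instrument with small support can identify a whole structural function, by chaining local comparisons, is the insight of \cite{Tor15,DF15}. We need a quantitative version that is uniform as the instrument weakens and holds under adaptively chosen fees.

\paragraph{Pricing with Strategic Buyers.}
The impatient strategic buyer was introduced in \cite{ARS13}. We control her by delaying the use of data, as in \cite{HLNW22}. The bounds in \cite{ASZ25} use rare updates and contain a term of order $(1-\gamma)^{-3}$.

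\paragraph{Demand Learning under Uncertainty.}
For $s$-smooth multimodal revenue, the minimax regret is $T^{(s+1)/(2s+1)}$ without features \cite{WCS21} and in a single-index model \cite{GZMZ26}. Under strong unimodality the single-index rate improves to $T^{(2s-1)/(4s-3)}$ \cite{FHLXZ26}. These rates all exceed $\sqrt T$. They concern models with binary feedback or with only the mean response specified, so they do not conflict with ours. Logarithmic regret is known for linear valuations with a known log-concave noise law \cite{JN19}. Exogenous variation replaces exploration in the parametric models of \cite{QB16,BBK21}, and offline data produce an inverse square law in \cite{BSX22}. We know of no earlier polylogarithmic bound for nonseparable demand with nonconcave revenue and an unknown noise law.

\paragraph{General Function Classes.}
Fast rates in contextual bandits generally require a structural condition beyond a covering number \cite{FRSX21}. Theorem~\ref{thm:bounded} adapts the star-type construction behind that fact. Our upper bound uses likelihood confidence sets \cite{WS95}, disagreement-based exploration \cite{FRSX21}, the determinant potential of \cite{APS11}, and centering to remove a nuisance function, as in \cite{KWS18}.

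\section{Problem Formulation}\label{sec:model}
We use the market of \cite{ASZ25} with its nonseparable demand specification.

\paragraph{Sellers.}
In round $t$ the inverse supply curve is $P_{St}=c_t+\alpha_1Q$. The slope $\alpha_1\ge0$ is known. The intercept $c_t$ contains the supply shock. We take it to be bounded, and choose the origin and unit of price so that $c_t\in[-1,1]$.

\paragraph{The Platform.}
The platform sees $c_t$ and a feature vector $x_t$, and then posts a fee $a_t\ge0$. We describe its action by the \emph{base price} $z_t=c_t+a_t$. It observes the traded quantity $Q_t$ and earns $a_tQ_t$. The cutoff price $z_t+\alpha_1Q_t$ carries no further information.

\paragraph{The Buyer.}
Inverse demand is $P_{Dt}=f(Q,x_t)+\epsilon_t$, where $f$ is an unknown member of a known class $\cF$. Write $Q=\chi(Y)$, where the known function $\chi$ is either
\[
\chi(y)=y\qquad\text{or}\qquad\chi(y)=\log(1+e^y).
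\]
The first choice is the untruncated market in which the calculations of \cite{ASZ25} are made. The second keeps all quantities positive. Put $\Lambda(y,x)=\alpha_1\chi(y)-f(\chi(y),x)$. With a truthful buyer, the market clears at
\begin{equation}\label{eq:clear}
\Lambda(Y_t,x_t)=\epsilon_t-z_t .
\end{equation}

\paragraph{Strategic Behavior.}
The buyer knows the market and the platform's policy, but not future features, shocks or platform randomization. After seeing $(x_t,c_t,a_t,\epsilon_t)$ she may buy any $Q_t\in\chi(\RR)$. Her surplus is $\int_0^{Q_t}(P_{Dt}-P_{St}-a_t)\,dQ$. In each round she maximizes her expected current and future surplus, discounted by $\gamma\in[0,1)$. The platform knows $\gamma$; an upper bound can be used in its place. When $\gamma=0$ the buyer is truthful.

\paragraph{Benchmark and Regret.}
A \emph{market} $\theta$ consists of $f$ and the law of $\epsilon_t$. Let $m_\theta(z,x)$ be its expected truthful quantity at base price $z$. Define
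\[
V_\theta(x,c)=\max_{z\ge c}\,(z-c)m_\theta(z,x),\qquad G_\theta(z,x,c)=V_\theta(x,c)-(z-c)m_\theta(z,x),
\]
and let $z_\theta(x,c)$ be the smallest maximizer. The regret is
\[
\Reg(T)=\sum_{t=1}^T\E\big[V_\theta(x_t,c_t)-a_tQ_t\big].
\]

\paragraph{Preview of main results.}
The formal assumptions are in Section~\ref{sec:results}.
\begin{theorem}[Informal]
Against a truthful buyer, the minimax regret over demand classes of bounded dimension is $\widetilde\Theta(\sqrt T\wedge T^{1/4}\sigma^{-1}\wedge\sigma^{-3})$. Against a strategic buyer, the upper bound grows by $\tO(1/(1-\gamma))$.
\end{theorem}

\section{Methodology: From Demand Shocks to Demand Curves}
This section explains the ideas and states the algorithm. The proofs are in the appendix.

\subsection{Why mean quantities are not enough}
Two demand curves can have almost the same expected quantity throughout the window of prices in use, and very different revenue outside it. A rich feature class makes the problem worse, because the difference can be confined to a small set of features. Searching all such sets by changing the fee is expensive. We therefore use the whole distribution of quantity.

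\subsection{Shocks as experiments}
Fix $x$ and write the shock as $\Gamma(\zeta)$ with $\zeta$ standard normal. Compare the true market $(\Lambda_*,\Gamma_*)$ with a candidate $(\Lambda_\theta,\Gamma_\theta)$, using the same $\zeta$ in both. With $s=\Gamma_*(\zeta)-z$, equation \eqref{eq:clear} gives the exact identity
\begin{equation}\label{eq:linear}
\Lambda_\theta(Y_\theta)-\Lambda_\theta(Y_*)=\psi_\theta(s+z)-h_\theta(s,x),
\end{equation}
where $\psi_\theta=\Gamma_\theta\circ\Gamma_*^{-1}-\mathrm{id}$ and $h_\theta=\Lambda_\theta\circ\Lambda_*^{-1}-\mathrm{id}$.

The error in the demand curve, $h_\theta$, may be complicated, but it does not depend on the action $z$. The action only translates $\psi_\theta$, a smooth function of one variable. So if the candidate fits at two prices, $\psi_\theta$ is nearly invariant under their difference. Supply noise provides a set of such differences of measure of order $\sigma$, and $O(1/\sigma)$ of them reach any price. A fit of accuracy $\varepsilon$ at the posted prices therefore gives accuracy $\eta\approx\varepsilon/\sigma$ at all prices (Lemma~\ref{lem:global}).

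Supply noise also substitutes for concavity. As a function of expected quantity $q$, revenue is $R(q)-cq$ with $R(q)=q\,m^{-1}(q)$. A random $c$ tilts this function and makes near-ties rare. An error $\eta$ then costs only about $\eta^2/\sigma$ (Lemma~\ref{lem:plugin}). The two steps together give $\varepsilon^2/\sigma^3$.

\subsection{Three refinements}
\paragraph{Exploration by disagreement.}
For small $\sigma$ we also need accuracy $\varepsilon$ at the prices of the true optimal policy. Among the policies that are optimal for some plausible market, the algorithm plays the one on which plausible markets disagree most. Identity \eqref{eq:linear} limits the total disagreement, whatever the class $\cF$.

\paragraph{Dithering the record.}
The platform adds a small Gaussian noise to each recorded $Y_t$. Fees are not perturbed. Dithering makes the likelihood insensitive to discretization and to small misreports.

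\paragraph{Delay.}
An observation is first used $L$ rounds after it is made. The buyer then gains almost nothing by distorting it.

\subsection{The \texttt{SaE} algorithm}
Let $\bar\Theta$ be the finite net of markets in Proposition~\ref{prop:net}. Let $p_\theta(\cdot\mid z,x)$ be the density of $Y+T^{-1/2}\zeta'$ under a truthful buyer, where $\zeta'$ is an independent standard normal. Define
\[
\mathcal L_n(\theta)=\sum_{i\le n}\log p_\theta(U_i\mid z_i,x_i),\qquad
\Dis_n(\theta,\theta')=\frac1n\sum_{i\le n}(m_\theta-m_{\theta'})^2\big(z_\theta(x_i,c_i),x_i\big).
\]

\begin{algorithm}[ht]
\caption{\texttt{SaE} (Shocks as Experiments)}\label{alg}
\begin{algorithmic}
\State Set $L=\lceil 7\log T/(1-\gamma)\rceil$ and $\iota=\log(T|\bar\Theta|)$.
\For{$t=1,\dots,T$}
\State Put $n=t-L$. If $n\le0$, take any $\theta_t\in\bar\Theta$. Otherwise:
\State \quad form $\Theta_n=\{\theta\in\bar\Theta:\mathcal L_n(\theta)\ge\max_{\bar\Theta}\mathcal L_n-\iota\}$;
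\State \quad choose $(\theta_t,\theta_t')\in\Theta_n\times\Theta_n$ to maximize $\Dis_n$.
\State Observe $(x_t,c_t)$ and post $a_t=z_{\theta_t}(x_t,c_t)-c_t$.
\State Observe $Q_t$ and record $U_t=\chi^{-1}(Q_t)+T^{-1/2}\zeta_t'$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results: Regret Bounds and Two Phase Transitions}\label{sec:results}
Fix a known constant $K\ge1$. The notation $\tO$ hides a constant depending only on $K$ and an absolute power of $\log T$.

\begin{assumption}[Demand curves]\label{ass:demand}
For every $f\in\cF$ and every $x$, we have $|\Lambda(0,x)|\le K$, and the difference quotients of $\Lambda(\cdot,x)$ lie in $[1/K,K]$. For some $d\ge1$ and all $\delta\in(0,\frac12]$, the class $\cF$ has a $\delta$-cover of size at most $\delta^{-d}$ in the seminorm $\sup_{x,\,|y|\le1/\delta}|f(\chi(y),x)|$.
\end{assumption}

\begin{assumption}[Demand shocks]\label{ass:shock}
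We have $\epsilon_t=\Gamma(\zeta_t)$, where the $\zeta_t$ are i.i.d.\ standard normal and independent of features and costs. The unknown map $\Gamma:\RR\to\RR$ satisfies $|\Gamma(0)|\le K$ and $\Gamma'\ge1/K$. It extends holomorphically to the strip $|\mathrm{Im}\,w|<1/K$, where $|\Gamma'|\le K$.
\end{assumption}

This is an infinite-dimensional family. It contains Gaussians of unknown mean and variance, as well as skewed and multimodal laws. Any increasing bi-Lipschitz map qualifies, for a suitable $K$, after convolution with a Gaussian kernel.

\begin{assumption}[Supply]\label{ass:supply}
The pairs $(x_t,c_t)$ are i.i.d.\ with an unknown law. Given $x_t$, the cost $c_t$ has a density bounded by $1/\sigma$, where $\sigma\in[0,1]$ is unknown; $\sigma=0$ imposes no condition. The market is viable at zero fee, that is, $m_\theta(1,x)\ge0$ for all $x$.
\end{assumption}

For a supply shock of fixed shape, $\sigma$ is proportional to its standard deviation.

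\subsection{Regret bounds without concavity}
\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{ass:demand}--\ref{ass:supply}, for every $\gamma\in[0,1)$, Algorithm~\ref{alg} satisfies
\[
\Reg(T)\le\tO\left(\min\Big\{\sqrt{dT},\ \frac{d^{3/4}T^{1/4}}{\sigma},\ \frac{d}{\sigma^3}\Big\}+\frac1{1-\gamma}\right).
\]
\end{theorem}

The dependence on $T$ and $\sigma$ is optimal, even with no features and two candidate markets.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\gamma=0$, $\alpha_1=0$ and $\chi=\mathrm{id}$. Let $c_t=\sigma\xi_t$, where the $\xi_t$ are i.i.d.\ on $[-1,1]$ with a density that is at most $1$ and is bounded away from zero near the origin. There are an absolute constant $K$ and a constant $C_\xi$ with the following property. For all $T\ge C_\xi$ and $\sigma\in[0,1]$, there are two markets satisfying Assumptions~\ref{ass:demand}--\ref{ass:supply} with $d=1$ such that every policy has
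\[
\Reg(T)\ge\frac1{C_\xi}\min\Big\{\sqrt T,\ \frac{T^{1/4}}\sigma,\ \frac1{\sigma^3}\Big\}
\]
in at least one of them.
\end{theorem}

\paragraph{The hard instance.}
Revenue has three peaks, at base prices $1$, $2$ and $3$. The middle peak is flat, and it is optimal only for a narrow range of costs. We distort the demand curve and the shock by the same periodic perturbation, which leaves the law of quantity unchanged at integer prices. The two markets differ in the direction in which the middle peak is tilted. This is a nonlinear version of the joint rescaling of slope and noise in \cite{ASZ25}.

\paragraph{The two transitions.}
Let $\sigma\ge T^{-1/4}$. Ordinary rounds, spent near the outer peaks, cannot detect a tilt $\eta=1/(\sigma\sqrt T)$. The middle peak matters in a fraction $\eta/\sigma$ of the rounds. If it has width $\ell$, each such round loses $\eta\ell$, for a total of $\ell/\sigma^3$. Those rounds themselves reveal the tilt once $\ell$ exceeds $\sigma^2T^{1/4}$. This limit on $\ell$ gives the middle regime. At $\sigma^2=T^{-1/4}$ the limit reaches a constant, the peak can widen no further, and the inverse cube law begins.

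\subsection{The roles of curvature and demand noise}
\begin{theorem}[Curvature and greedy pricing]\label{thm:curved}
Let Assumptions~\ref{ass:demand}--\ref{ass:supply} hold.
\begin{enumerate}
\item[(a)] Suppose the true market satisfies $G_\theta(z,x,c)\ge\kappa\min\{1,(z-z_\theta(x,c))^2\}$ for some $\kappa\in(0,1]$ and all $x$, $c$ and $z\ge c$. Then Algorithm~\ref{alg}, which does not use $\kappa$, has regret
\[
\tO\left(\min\Big\{\sqrt{dT},\ \frac d{\kappa\sigma^2}\Big\}+\frac1{1-\gamma}\right).
\]
\item[(b)] Suppose $\theta_t$ is instead any maximizer of $\mathcal L_{t-L}$ over $\bar\Theta$. Then the regret is $\tO(d/\sigma^3+1/(1-\gamma))$. Under the condition in (a), it is also $\tO(d/(\kappa\sigma^2)+1/(1-\gamma))$.
\end{enumerate}
\end{theorem}

Above the second transition, greedy maximum likelihood is therefore optimal in $T$ and $\sigma$ up to logarithms, even when revenue has many peaks.

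\begin{theorem}[Demand noise is needed]\label{thm:bounded}
Let $\gamma=0$, $\alpha_1=0$ and $\chi=\mathrm{id}$. For every large $T$ there are a feature law and a class satisfying Assumption~\ref{ass:demand}, with absolute $K$ and $d=O(\log T)$, such that the following holds. Let the costs be i.i.d.\ with any law on $[-1,1]$, independent of the features. Let the demand shock have any known zero-mean law on $[-1,1]$, possibly $\epsilon_t\equiv0$. Then every policy has regret $\Omega(\sqrt T)$ for some member of the class.
\end{theorem}

With standard Gaussian shocks and constant $\sigma$, Theorem~\ref{thm:upper} gives polylogarithmic regret for the same class. In the linear model demand noise only slows learning. Here it is what makes fast learning possible.

\section{Practical Considerations}
\subsection{Deep neural networks}
Let features lie in a unit cube. Consider ReLU networks in $(Q,x)$ with width $W$, depth $H$ and weights bounded by $B\ge1$. Let $\cF$ consist of those that meet the level and slope bounds in Assumption~\ref{ass:demand}. Changing each weight by at most $\delta$ changes the output by at most $\delta(1+|Q|)H((W+1)B)^H$. Discretizing the weights gives $d=O(W^2H^2\log((W+1)B))$. Quantity and features may interact in every layer, and the network need not be differentiable.

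\subsection{Scope of the guarantees}
The rates are tight in $T$ and $\sigma$. We do not claim that the dependence on $d$ is optimal; for linear demand, \cite{ASZ25} obtains an additive dependence. Our bounds are in expectation, and their constants can be exponential in a power of $K$. Algorithm~\ref{alg} searches a net and is not claimed to run in polynomial time.

Our noise assumptions are not nested with those of \cite{ASZ25}, which allows sub-Gaussian supply shocks and strongly log-concave demand shocks. Theorem~\ref{thm:bounded} shows that some change is necessary, since a truncated Gaussian is strongly log-concave. We do not cover markets in which quantity is censored at zero with positive probability.

\section{Conclusion}
Supply volatility reduces the cost of learning demand well beyond the linear model. It calibrates the price experiments that demand shocks already perform, and it breaks ties between revenue peaks. These two effects give an inverse cube law and a second phase transition. The exact dependence on the dimension, efficient implementation, and the rates under censoring or several independent demand shocks remain open.

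\begin{thebibliography}{99}\small
\bibitem{APS11} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{ASZ24} R. Ai, D. Simchi-Levi and F. Zhu. Dynamic service fee pricing under strategic behavior: Actions as instruments and phase transition. \emph{NeurIPS}, 2024.
\bibitem{ASZ25} R. Ai, D. Simchi-Levi and F. Zhu. From confounding to learning: Dynamic service fee pricing on third-party platforms. arXiv:2512.22749, 2025.
\bibitem{ARS13} K. Amin, A. Rostamizadeh and U. Syed. Learning prices for repeated auctions with strategic buyers. \emph{NeurIPS}, 2013.
\bibitem{BBK21} H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. \emph{Management Science}, 2021.
\bibitem{BSX22} J. Bu, D. Simchi-Levi and Y. Xu. Online pricing with offline data: Phase transition and inverse square law. \emph{Management Science}, 2022.
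\bibitem{CKK15} P.-A. Chiappori, I. Komunjer and D. Kristensen. Nonparametric identification and estimation of transformation models. \emph{Journal of Econometrics}, 2015.
\bibitem{DL93} R. DeVore and G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{DF15} X. D'Haultf{\oe}uille and P. F\'evrier. Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica}, 2015.
\bibitem{FHLXZ26} Y. Fan, Y. Han, J. Lv, X. Xu and Z. Zhou. Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411, 2026.
\bibitem{FRSX21} D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. \emph{COLT}, 2021.
\bibitem{GZMZ26} X. Gong, Z. Zhang, Z. Miao and J. Zhang. Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142, 2026.
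\bibitem{HLNW22} N. Haghtalab, T. Lykouris, S. Nietert and A. Wei. Learning in Stackelberg games with non-myopic agents. \emph{EC}, 2022.
\bibitem{Hor96} J. Horowitz. Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \emph{Econometrica}, 1996.
\bibitem{JN19} A. Javanmard and H. Nazerzadeh. Dynamic pricing in high-dimensions. \emph{JMLR}, 2019.
\bibitem{KWS18} A. Krishnamurthy, Z. S. Wu and V. Syrgkanis. Semiparametric contextual bandits. \emph{ICML}, 2018.
\bibitem{LS26} S. Lin and V. Syrgkanis. Policy improvement with terrible but valid instruments. arXiv:2611.38506, 2026.
\bibitem{Mac53} A. M. Macbeath. On measure of sum sets II: The sum-theorem for the torus. \emph{Proc. Cambridge Philos. Soc.}, 1953.
\bibitem{NP03} W. Newey and J. Powell. Instrumental variable estimation of nonparametric models. \emph{Econometrica}, 2003.
\bibitem{QB16} S. Qiang and M. Bayati. Dynamic pricing with demand covariates. arXiv:1604.07463, 2016.
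\bibitem{Tal96} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{GAFA}, 1996.
\bibitem{Tor15} A. Torgovitsky. Identification of nonseparable models using instruments with small support. \emph{Econometrica}, 2015.
\bibitem{Tsy09} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WCS21} Y. Wang, B. Chen and D. Simchi-Levi. Multimodal dynamic pricing. \emph{Management Science}, 2021.
\bibitem{WS95} W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 1995.
\end{thebibliography}

\appendix
\section{Auxiliary Lemmas}
Throughout, $C$ denotes a positive constant that depends only on $K$ and may change from line to line. We may assume $T\ge C$. The first four lemmas are standard.

\begin{lemma}[Raikov--Macbeath \cite{Mac53}]\label{lem:sum}
Nonempty compact subsets $E,E'$ of the circle $\RR/l\ZZ$ satisfy $|E+E'|\ge\min\{l,|E|+|E'|\}$.
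\end{lemma}

\begin{lemma}[Talagrand \cite{Tal96}]\label{lem:tal}
Let $\nu$ be the image of a standard Gaussian measure under an $M$-Lipschitz map. Then the quadratic Wasserstein distance satisfies $W_2(\mu,\nu)^2\le2M^2\,\KL(\mu\|\nu)$ for every $\mu$.
\end{lemma}
This follows from the Gaussian case by pulling back the density $d\mu/d\nu$.

\begin{lemma}[Analytic functions]\label{lem:analytic}
Let $g$ be holomorphic on the complex $r$-neighborhood of a real interval $I$, and real on $I$.
\begin{enumerate}
\item[(a)] If $|g|\le M$ on the neighborhood and $r\le|I|<\infty$, then for each $k$ some polynomial of degree less than $k$ approximates $g$ on $I$ within $CM(|I|/r)e^{-kr/(C|I|)}$.
\item[(b)] If $|g'|\le M$ on the neighborhood and $|g'|\ge1/M$ on $I$, then $g^{-1}$ extends holomorphically, with derivative bounded by $2M$, to the $r'$-neighborhood of $g(I)$. Here $r'$ depends only on $r$ and $M$.
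\item[(c)] If $g$ is a polynomial of degree at most $k$ and $I$ is compact, then $\sup_I|g'|\le2k^2\sup_I|g|/|I|$.
\end{enumerate}
\end{lemma}
Parts (a) and (c) are due to Bernstein and Markov; see \cite{DL93}. For (b), Cauchy's bound on $g''$ makes $g$ invertible on discs of a fixed radius, and the local inverses agree on overlaps.

\begin{lemma}[Bretagnolle--Huber; see {\cite[Lemma 2.6]{Tsy09}}]\label{lem:bh}
For every event $E$, $\PP(E)+\PP'(E^c)\ge\frac12e^{-\KL(\PP\|\PP')}$.
\end{lemma}

The next lemma says that the Legendre transform creates no new oscillations in a difference. It is in the spirit of Sturm-type comparison principles. We write $\TV$ for the total variation of a function.

\begin{lemma}\label{lem:tv}
Let $R,\tilde R$ be continuous on a compact interval $J$. Let $V(c)=\max_{q\in J}(R(q)-cq)$, attained at $q(c)$, and define $\tilde V$ and $\tilde q$ likewise. Put $w=\tilde R-R$ and $D=\tilde V-V$. Then $D$ is Lipschitz, $D'=q-\tilde q$ almost everywhere, and $w(q)\le D\le w(\tilde q)$. Moreover, $\TV(\Phi\circ D)\le\TV(\Phi\circ w)$ for every nondecreasing $\Phi$.
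\end{lemma}
\begin{proof}
The function $V$ is convex with subgradient $-q(c)$, and similarly for $\tilde V$. This gives the first two claims. Evaluating each objective at the other's maximizer gives the third. For $c<c'$, the subgradient inequalities also give
\begin{equation}\label{eq:sub}
q(c')-\tilde q(c)\le\frac{D(c')-D(c)}{c'-c}\le q(c)-\tilde q(c').
\end{equation}
Take a partition $c_0<\dots<c_n$. After deleting points, which need not change the variation sum, we may assume that $\Phi(D(c_i))$ strictly rises and falls in alternation. Then so does $D(c_i)$. Put $q_i=\tilde q(c_i)$ at peaks and $q_i=q(c_i)$ at troughs. By \eqref{eq:sub}, $q_0>\dots>q_n$. We have $w(q_i)\ge D(c_i)$ at peaks and $w(q_i)\le D(c_i)$ at troughs. So the variation of $\Phi\circ w$ along $(q_i)$ is at least that of $\Phi\circ D$ along $(c_i)$.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:results}}
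\subsection{Market Propositions}
Let $\Theta$ be the set of viable markets satisfying Assumptions~\ref{ass:demand} and \ref{ass:shock}. Write $Y_\theta(z,x)=\Lambda_\theta^{-1}(\Gamma_\theta(\zeta)-z,x)$, with the same $\zeta$ for all markets. Let $k=\lceil C\log^2T\rceil$ for a large $C$. We omit $x$ when it is fixed.

\begin{proposition}\label{prop:reduced}
There are $A\le C$ and a compact interval $J\subset\chi(\RR)$, depending only on $K$, such that the following hold for all $\theta\in\Theta$, $x$ and $c\in[-1,1]$, with $m=m_\theta(\cdot,x)$.
\begin{enumerate}
\item[(a)] $(z-c)m(z)$ attains its maximum over $z\in\RR$. Every maximizer has $z\ge c$ and $m(z)\in J$. Also $m^{-1}(J)\subset[-A,A]$.
\item[(b)] On $[-A-1,A+1]$ we have $-m'\ge1/C$ and $|m|,|m'|,|m''|\le C$.
\item[(c)] $R(q)=q\,m^{-1}(q)$ is within $T^{-2}$ in $C^1(J)$ of a polynomial of degree at most $k$.
\item[(d)] $\PP(z_\theta(x,c_t)\in\cZ\mid x_t=x)\le C|\cZ|/\sigma$ for every compact $\cZ\subset[-A,A]$.
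\end{enumerate}
\end{proposition}
\begin{proof}
(a) We have $|Y_\theta(0)|\le C(1+|\zeta|)$, and $Y_\theta(z)$ has slopes in $[-K,-1/K]$ as a function of $z$. So $m$ is a decreasing bijection onto $\chi(\RR)$, and it tends to the endpoints uniformly in $\theta$ and $x$. By viability, revenue is negative for $z<c$. If $\chi=\mathrm{id}$, it is also negative for $z\ge C$. Otherwise $\chi(y)\le e^y$ gives $m(z)\le Ce^{-z/K}$ for $z\ge0$, while the fee $1$ earns at least $1/C$. In both cases all maximizers lie in a fixed interval $[-1,A_0]$ with $A_0\ge1$. Choose $J$ to contain every $m([-1,A_0])$, and then choose $A$.

(b) The slope of $\chi\circ\Lambda^{-1}$ is bounded below on bounded sets, which gives $-m'\ge1/C$. The shock density is $p=\varphi(\Gamma^{-1})(\Gamma^{-1})'$, where $\varphi$ is the standard normal density. By Lemma~\ref{lem:analytic}(b), $p$ is holomorphic on a strip of width $1/C$, with $|p(w)|\le Ce^{-(\mathrm{Re}\,w)^2/C}$. Hence $m(z)=\int\chi(\Lambda^{-1}(s))\,p(s+z)\,ds$ is holomorphic there, with $|m(z)|\le C(1+|z|)$. Cauchy's estimates bound its derivatives.

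(c) By Lemma~\ref{lem:analytic}(b), $R'$ is holomorphic and bounded on a fixed neighborhood of $J$. Apply Lemma~\ref{lem:analytic}(a) to $R'$ and integrate.

(d) A maximizer satisfies $c=z+m(z)/m'(z)$. By (b), the right side is a $C$-Lipschitz function of $z\in[-A,A]$. The event therefore confines $c_t$ to a set of measure at most $C|\cZ|$.
\end{proof}

\begin{proposition}\label{prop:net}
There is a set $\bar\Theta\subset\Theta$ with $\log|\bar\Theta|=\tO(d)$ such that each $\theta\in\Theta$ has a $\theta_*\in\bar\Theta$ with $\E|Y_\theta(z,x)-Y_{\theta_*}(z,x)|\le CT^{-3}$ for all $x$ and $|z|\le A$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:analytic}(a), each $\Gamma$ is within $T^{-3}$ on $[-\log T,\log T]$ of a polynomial of degree less than $k$. The maps $\Gamma$ thus have a $2T^{-3}$-cover on this interval with log-cardinality at most $Ck\log T$. Combine it with a $T^{-3}$-cover of $\cF$, and pick one market from each nonempty cell. For two markets in one cell,
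\[
|Y_\theta-Y_{\theta_*}|\le K|\Gamma_\theta-\Gamma_{\theta_*}|(\zeta)+K|\Lambda_\theta-\Lambda_{\theta_*}|(Y_\theta).
\]
This is at most $CT^{-3}$ when $|\zeta|\le\log T$. Both variables are bounded by $C(1+|\zeta|)$, so the remaining event contributes at most $CT^{-3}$.
\end{proof}

Let $\theta^\circ$ be the true market and $\theta_*$ its neighbor in $\bar\Theta$. A subscript $*$ refers to $\theta_*$. The \emph{ideal run} is the run of the algorithm in market $\theta_*$ with a truthful buyer. Write $\pi_t=z_{\theta_t}$ for the policy of round $t$, and $\E_{x,c}$ for the expectation over a fresh pair $(x,c)$.

\begin{proposition}\label{prop:ideal}
For any rule that selects $\theta_t\in\bar\Theta$ from the records of rounds $1,\dots,t-L$,
\[
\Reg(T)\le C+\E^{\rm ideal}\sum_{t\le T}\E_{x,c}\,G_*(\pi_t(x,c),x,c).
\]
The same holds with $G_{\theta^\circ}$ in place of $G_*$.
\end{proposition}
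\begin{proof}
The one-round surplus is $(1/K)$-strongly concave in $Q$. It is maximized at the truthful quantity $Q_t^\circ=\chi(Y_t^\circ)$, where its value lies in $[0,C(1+\zeta_t^2)]$. Compare the buyer's strategy with being truthful from round $t$ onward. The fees in rounds $t,\dots,t+L-1$ are the same under both. Optimality therefore requires
\[
\frac{(Q_t-Q_t^\circ)^2}{2K}\le CT\gamma^L\le CT^{-6}.
\]
Since $\chi'(y)\ge e^{-|y|}/2$, we obtain $\E\min\{1,|\chi^{-1}(Q_t)-Y_t^\circ|\}\le CT^{-3}\,\E e^{|Y_t^\circ|}\le CT^{-3}$.

Give the actual and ideal runs the same $(x_t,c_t,\zeta_t)$. While their records agree, their fees agree. Given the purchases, the two next records are Gaussian with variance $1/T$. They can be coupled to differ with probability at most $\min\{1,\sqrt T\,|\text{difference of means}|\}$. By the last bound and Proposition~\ref{prop:net}, the runs ever differ with probability at most $CT^{-3/2}$. Finally, fees and gaps are bounded, $|Q_t-Q_t^\circ|\le CT^{-3}$, and $|G_*-G_{\theta^\circ}|\le CT^{-3}$ on $[-A,A]$.
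\end{proof}

\subsection{Lemmas Supporting Theorem \ref{thm:upper}}
We work in the ideal run. Put $d_T=\iota\log T=\tO(d)$, and define
\[
W_\theta(z,x)^2=\E\big(Y_\theta(z,x)-Y_*(z,x)\big)^2,\qquad
\Dis(\theta,\theta')=\E_{x,c}(m_\theta-m_{\theta'})^2(z_\theta(x,c),x).
\]

\begin{lemma}[Confidence sets]\label{lem:conf}
With probability at least $1-3/T$, the following hold for all $1\le n\le T$.
\begin{enumerate}
\item[(a)] $\theta_*\in\Theta_n$.
\item[(b)] Every $\theta\in\Theta_n$ satisfies $\sum_{i\le n}\E_{x,c}W_\theta(\pi_i(x,c),x)^2\le Cd_T$.
\item[(c)] On $\bar\Theta\times\bar\Theta$, $\Dis\le2\Dis_n+C\iota/n$ and $\Dis_n\le2\Dis+C\iota/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Ville's inequality for the martingales $e^{\mathcal L_n(\theta)-\mathcal L_n(\theta_*)}$. Part (c) follows from Bernstein's inequality for bounded nonnegative i.i.d.\ variables. Both use a union bound.

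For (b), let $H_\theta^2(z,x)=\int(\sqrt{p_\theta}-\sqrt{p_*})^2$ and $H_{\theta,i}^2=\E_{x,c}H_\theta^2(\pi_i(x,c),x)$. Since $\int\sqrt{p_\theta p_*}=1-H_\theta^2/2$, the process
\[
\exp\Big(\tfrac12\big(\mathcal L_n(\theta)-\mathcal L_n(\theta_*)\big)+\tfrac12\sum_{i\le n}H_{\theta,i}^2\Big)
\]
is a supermartingale. So with probability at least $1-1/T$, we have $\sum_{i\le n}H_{\theta,i}^2\le3\iota$ for all $n$ and $\theta\in\Theta_n$.

It remains to show that $W_\theta^2\le CH_\theta^2\log T+C/T$ for $|z|\le A$. Each $Y_\theta$ is an increasing bi-Lipschitz function of $\zeta$ and is bounded at $\zeta=0$. Its density lies between $e^{-Cy^2}/C$ and $Ce^{-y^2/C}$, and so does $p_\theta$. Put $\lambda=\log(p_*/p_\theta)$. Then
\[
\KL(p_*\|p_\theta)=\int p_*(\lambda-1+e^{-\lambda}),\qquad \lambda-1+e^{-\lambda}\le C(1+|\lambda|)(1-e^{-\lambda/2})^2 .
\]
For a large constant $C'$, the region $|y|>C'\sqrt{\log T}$ contributes at most $1/T$. Elsewhere $|\lambda|\le C\log T$. Hence $\KL(p_*\|p_\theta)\le CH_\theta^2\log T+1/T$. The monotone coupling is optimal on the line, so $W_\theta\le W_2(p_*,p_\theta)+2T^{-1/2}$. Lemma~\ref{lem:tal} completes the proof.
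\end{proof}

We call the event of Lemma~\ref{lem:conf} the success event. Let $p$ be the shock density of $\theta_*$, and put $\|g\|^2=\int g^2p^{3/2}$. Write $e_\theta(s,z,x)=\psi_\theta(s+z)-h_\theta(s,x)$ for the right side of \eqref{eq:linear}.

\begin{lemma}[A common norm for all prices]\label{lem:norm}
For $|z|\le A$, $|v|\le4A$ and any measurable $g$,
\[
\|g(\cdot+v)\|^2\le C\int g(s)^2p(s+z)\,ds .
\]
Moreover, $\|e_\theta(\cdot+v,z)\|\le CW_\theta(z)$ and $|m_\theta(z)-m_*(z)|\le C\|e_\theta(\cdot,z)\|$.
\end{lemma}
\begin{proof}
For $|u|\le5A$ we have $\Gamma_*^{-1}(s+u)^2\ge\frac78\Gamma_*^{-1}(s)^2-C$, and so $p(s+u)\le Cp(s)^{7/8}$. This gives $p(s-v)^{3/2}\le Cp(s+z)$, which is the first claim. The variable $s$ in \eqref{eq:linear} has density $p(s+z)$. Therefore $\int e_\theta(s,z)^2p(s+z)\,ds\le K^2W_\theta(z)^2$, and the second claim follows. Finally, $\chi$ is $1$-Lipschitz, so
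\[
|m_\theta(z)-m_*(z)|\le K\int|e_\theta(s,z)|\,p(s+z)\,ds\le C\|e_\theta(\cdot,z)\|\Big(\int p^{1/4}\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}[From posted prices to all prices]\label{lem:global}
Let $\sigma>0$, fix $x$, and let $\pi=z_{\theta'}$ for some $\theta'\in\Theta$. For every $\theta\in\Theta$,
\[
\sup_{|z|\le A}|m_\theta(z)-m_*(z)|^2\le\frac C{\sigma^2}\,\E_{c\mid x}W_\theta(\pi(c))^2 .
\]
\end{lemma}
\begin{proof}
Call the expectation $\varepsilon^2$, and let $\cZ=\{z\in[-A,A]:W_\theta(z)\le2\varepsilon\}$. This set is compact and contains $\pi(c)$ with probability at least $3/4$. By Proposition~\ref{prop:reduced}(d), $|\cZ|\ge\sigma/C$. For $z_1,z_2\in\cZ$ and $|v|\le3A$,
\[
\psi_\theta(s+v+z_1-z_2)-\psi_\theta(s+v)=e_\theta(s+v-z_2,z_1)-e_\theta(s+v-z_2,z_2).
\]
By Lemma~\ref{lem:norm}, moving $v$ by an element of $\cZ-\cZ$ thus moves $\psi_\theta(\cdot+v)$ by at most $C\varepsilon$ in norm.

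Let $z_0=\min\cZ$, $l=\max\cZ-z_0$ and $n=\lceil l/|\cZ|\rceil\le C/\sigma$. By Lemma~\ref{lem:sum}, the $n$-fold sum of $\cZ-z_0$ has full measure in $\RR/l\ZZ$. Being compact, it is the whole circle. So for any $|z|\le A$,
\[
z-z_0=u_1+\dots+u_n+jl,\qquad u_i\in\cZ-z_0,\quad j\in\ZZ,\quad |j|\le n+2A/l\le C/\sigma .
\]
This is a sum of at most $C/\sigma$ steps from $\cZ-\cZ$. Order them as follows. While steps of both signs remain, take a negative step exactly when the partial sum is positive. Then take the rest. All partial sums lie in $[-2A,2A]$, so the bound above applies to each step. Therefore
\[
\|e_\theta(\cdot,z)\|\le\|e_\theta(\cdot,z_0)\|+\|\psi_\theta(\cdot+z)-\psi_\theta(\cdot+z_0)\|\le C\varepsilon/\sigma .
\]
Lemma~\ref{lem:norm} completes the proof.
\end{proof}

\begin{lemma}[Total disagreement]\label{lem:potential}
On the success event there is a set $\cT\subset\{L+1,\dots,T\}$ containing all but $\tO(L)$ rounds such that
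\[
\sum_{t\in\cT}\Delta_t\le\tO(d),\qquad\text{where }\Delta_t=\max_{\theta\in\Theta_{t-L}}\E_{x,c}(m_\theta-m_*)^2(\pi_t(x,c),x).
\]
\end{lemma}
\begin{proof}
Consider polynomials of degree less than $k$, set to zero outside $[-\log T,\log T]$. Give this space the $L^2(\varphi)$ norm and identify it isometrically with $\RR^k$. Let $\mathbb H$ be the Hilbert space of functions of $(s,x,c)$ with squared norm $\E_{x,c}\|\cdot\|^2$. Define linear maps $X_t:\RR^k\to\mathbb H$ by
\[
(X_tv)(s,x,c)=v\big(\Gamma_*^{-1}(s+\pi_t(x,c))\big).
\]
By Lemma~\ref{lem:norm}, this formula gives an operator of norm at most $C$ on all of $L^2(\varphi)$. Put $\bar X_t=\frac1t\sum_{i\le t}X_i$ and $S_t=I+\sum_{i\le t}(X_i-\bar X_t)^*(X_i-\bar X_t)$. With $Z_t=X_t-\bar X_{t-1}$, the update formula for a sample variance reads
\[
S_t=S_{t-1}+\tfrac{t-1}t\,Z_t^*Z_t .
\]
Also $\log\det S_T\le Ck\log T$. Let $\cT$ be the set of $t>L$ with $\det S_t\le2\det S_{t-L}$. Since $\sum_{t>L}\log(\det S_t/\det S_{t-L})\le L\log\det S_T$, only $\tO(L)$ rounds are excluded.

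Fix $t\in\cT$, $n=t-L$ and $\theta\in\Theta_n$. We have $\psi_\theta=(\Gamma_\theta-\Gamma_*)\circ\Gamma_*^{-1}$. As in Proposition~\ref{prop:net}, $\Gamma_\theta-\Gamma_*$ is within $C/T$ in $L^2(\varphi)$ of some $v\in\RR^k$ with $|v|\le C$. So for each $i$, the function $e_\theta(s,\pi_i(x,c),x)$ is within $C/T$ of $X_iv-h_\theta$ in $\mathbb H$. Lemmas~\ref{lem:conf}(b) and \ref{lem:norm} give
\begin{equation}\label{eq:insample}
v^\top S_nv+n\|\bar X_nv-h_\theta\|_{\mathbb H}^2=|v|^2+\sum_{i\le n}\|X_iv-h_\theta\|_{\mathbb H}^2\le Cd_T .
\end{equation}
From $S_n\preceq S_t$ and $\det S_t\le2\det S_n$ we get $S_t\preceq2S_n$, so $v^\top S_tv\le Cd_T$. Now decompose
\[
X_tv-h_\theta=Z_tv+(\bar X_{t-1}-\bar X_n)v+(\bar X_nv-h_\theta).
\]
The last term has squared norm at most $Cd_T/n$ by \eqref{eq:insample}. By Jensen's inequality, the middle term has squared norm at most
\[
\frac1n\sum_{i\le n}\|(X_i-\bar X_{t-1})v\|_{\mathbb H}^2\le\frac{v^\top S_{t-1}v}n\le \frac{Cd_T}n .
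\]
For the first term, concavity of $\log\det$ gives
\[
\|Z_tv\|_{\mathbb H}^2\le v^\top S_tv\cdot\mathrm{tr}(S_t^{-1}Z_t^*Z_t)\le Cd_T\log\frac{\det S_t}{\det S_{t-1}} .
\]
By Lemma~\ref{lem:norm}, $\Delta_t\le Cd_T\big(1/n+\log(\det S_t/\det S_{t-1})\big)$. Sum over $t\in\cT$.
\end{proof}

\begin{lemma}[Cost of pricing with the wrong market]\label{lem:plugin}
Fix $x$ and two markets in $\Theta$, with mean quantities $m,\tilde m$ and optimal prices $z(c),\tilde z(c)$. Let $G$ be the gap function of the first. Put $u=\tilde m-m$ and
\[
\eta=\frac1T+\sup_{[-A,A]}|u|,\qquad b=\frac1T+\big(\E_{c\mid x}[u(z(c))^2+u(\tilde z(c))^2]\big)^{1/2}.
\]
\begin{enumerate}
\item[(a)] $\E_{c\mid x}G(\tilde z(c),c)\le Cb$. If $\sigma\ge1/T$, then also
\[
\E_{c\mid x}G(\tilde z(c),c)\le Ck^3\min\big\{b\sqrt{\eta/\sigma},\ \eta^2/\sigma\big\}.
\]
\item[(b)] If the first market meets the condition of Theorem~\ref{thm:curved}(a), then $G(\tilde z(c),c)\le Ck^4\eta^2/\kappa$.
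\end{enumerate}
\end{lemma}
\begin{proof}
Use the notation of Lemma~\ref{lem:tv} with $R(q)=q\,m^{-1}(q)$ and $\tilde R(q)=q\,\tilde m^{-1}(q)$, so that $q=m(z)$ and $\tilde q=\tilde m(\tilde z)$. Put $z'=m^{-1}(\tilde q)$. Proposition~\ref{prop:reduced}(b) gives
\[
|\tilde z-z'|\le C|u(\tilde z)|,\quad |w(\tilde q)|\le C|u(\tilde z)|,\quad |w(q)|\le C|u(z)|,\quad \sup_J|w|\le C\eta .
\]
By Proposition~\ref{prop:reduced}(c), $w$ is within $2T^{-2}$ in $C^1(J)$ of a polynomial $w_0$ of degree at most $k$. Lemma~\ref{lem:analytic}(c) then gives $\sup_J|w'|\le Ck^2\eta$.

The function $G(\cdot,c)$ is nonnegative on $\RR$, and its first two derivatives are bounded on $[-A-1,A+1]$. Hence $(G')^2\le CG$ on $[-A,A]$. By Taylor's formula,
\begin{equation}\label{eq:Gg}
G(\tilde z,c)\le2g(c)+Cu(\tilde z)^2,\qquad g(c):=G(z',c)=w(\tilde q)-D(c)\le w(\tilde q)-w(q).
\end{equation}
With $\bar w=|w(q)|+|w(\tilde q)|$, we therefore have
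\[
g\le\bar w,\qquad |D|\le\bar w,\qquad g\le Ck^2\eta\,|q-\tilde q|,\qquad \E\bar w^2\le Cb^2 .
\]
The first bound in (a) follows.

Now let $\lambda\ge T^{-2}/C$, and let $\Phi$ be truncation to $[-\lambda,\lambda]$. The polynomial $w_0$ has at most $k$ monotone pieces, so Lemma~\ref{lem:tv} gives
\[
\int_{|D|<\lambda}|q-\tilde q|\,dc=\TV(\Phi\circ D)\le\int_{|w|<\lambda}|w'|\le\int_{|w_0|<\lambda+2T^{-2}}|w_0'|+CT^{-2}\le Ck\lambda .
\]
On $\{|D|\ge\lambda\}$ we have $g\le\bar w^2/\lambda$. On the complement we use the density bound for $c$. Thus
\[
\E g\le\frac{Cb^2}\lambda+\frac{Ck^3\eta\lambda}\sigma .
\]
Taking $\lambda=b\sqrt{\sigma/\eta}\ge T^{-3/2}/C$ gives $\E g\le Ck^3b\sqrt{\eta/\sigma}$. Taking $\lambda=C\eta>\sup_J|w|$ makes $\{|D|\ge\lambda\}$ empty and gives $\E g\le Ck^3\eta^2/\sigma$. The extra term $Cb^2$ from \eqref{eq:Gg} is absorbed in both, because $b\le2\eta\le C$.

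For (b), note that $|q-\tilde q|\le C|z-\tilde z|+\eta\le C\sqrt{G(\tilde z,c)/\kappa}+\eta$. So \eqref{eq:Gg} gives $G\le Ck^2\eta(\sqrt{G/\kappa}+\eta)$. Solving for $G$ proves the claim.
\end{proof}

\subsection{Proof of Theorems \ref{thm:upper} and \ref{thm:curved}}
By Proposition~\ref{prop:ideal}, it suffices to bound the sum of expected gaps in the ideal run. Failure of the success event costs $O(1)$. Rounds outside $\cT$ cost $\tO(L)=\tO(1/(1-\gamma))$.

For $t>L$ and $n=t-L$, let $b_t(x)$ and $\eta_t(x)$ be the quantities in Lemma~\ref{lem:plugin} for the pair $(\theta_*,\theta_t)$. Both $(\theta_*,\theta_t)$ and $(\theta_t,\theta_*)$ were available when the algorithm chose $(\theta_t,\theta_t')$. By Lemma~\ref{lem:conf}(c),
\[
\Dis(\theta_*,\theta_t)+\Dis(\theta_t,\theta_*)\le C\,\Dis(\theta_t,\theta_t')+C\iota/n\le C\Delta_t+C\iota/n .
\]
Lemma~\ref{lem:potential} therefore gives
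\begin{equation}\label{eq:sumb}
\sum_{t\in\cT}\E_xb_t^2\le\tO(d).
\end{equation}
Hence $\sum_{t\in\cT}\E_xb_t\le\tO(\sqrt{dT})$, and Lemma~\ref{lem:plugin}(a) yields the first rate. This rate is the smallest when $\sigma<1/T$, so assume $\sigma\ge1/T$.

Apply Lemma~\ref{lem:global} to $\theta_t$ with each of $\pi_1,\dots,\pi_n$, and average. By Lemma~\ref{lem:conf}(b),
\begin{equation}\label{eq:eta}
\E_x\eta_t^2\le\frac{Cd_T}{\sigma^2n}.
\end{equation}
So $\sum_{t>L}\E_x\eta_t^2/\sigma\le\tO(d/\sigma^3)$, which is the third rate. Also $\sum_{t>L}\E_x\eta_t\le\tO(\sqrt{dT}/\sigma)$. By Cauchy--Schwarz and \eqref{eq:sumb},
\[
\sum_{t\in\cT}\E_x\,b_t\sqrt{\eta_t/\sigma}\le\tO\left(\Big(d\cdot\frac{\sqrt{dT}}{\sigma^2}\Big)^{1/2}\right)=\tO\Big(\frac{d^{3/4}T^{1/4}}\sigma\Big).
\]
This is the second rate, and Theorem~\ref{thm:upper} follows.

For Theorem~\ref{thm:curved}(a), apply Lemma~\ref{lem:plugin}(b) to the pair $(\theta^\circ,\theta_t)$. Its value of $\eta$ is at most $\eta_t+CT^{-3}$, so \eqref{eq:eta} gives the bound $\tO(d/(\kappa\sigma^2))$. This bound and the third rate used only \eqref{eq:eta}, which holds for any $\theta_t\in\Theta_n$. This proves part (b), which is trivial when $\sigma<1/T$.\qed

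\subsection{Lemmas Supporting Theorem \ref{thm:lower}}
In the two lemmas below, $C$ is absolute. Write $y=z-2$, $M=\{z:|y|\le1/20\}$ and $\rho(z)=\dist(z,\{1,3\})$. Fix a smooth function $b:\RR\to[0,1]$ that equals $1$ on $M$ and vanishes for $|y|\ge1/2$.

\begin{lemma}[A market with three peaks]\label{lem:base}
Fix a sufficiently small absolute constant $\tau>0$. For all $\ell\in(0,1/40]$, $\kappa\in(0,1]$ and $\eta\in(0,1/C]$, there is a function $\phi$ with slopes in $[-6,-1/30]$ and $|\phi(0)|\le C$ such that
\[
m(z)=\E\,\phi(z-\tau\zeta)\qquad\text{and}\qquad F(z)=1+\eta b(z)-z\,m(z)
\]
have the following properties.
\begin{enumerate}
\item[(a)] $F(1)=F(3)=0$ and $F(2\pm\ell)\le C\kappa\ell^2$.
\item[(b)] On $M$, $F\ge\kappa y^2/C$ and $2/5\le m\le3/5$.
\item[(c)] Off $M$, $F-\eta b\ge\rho^2/C$.
\end{enumerate}
\end{lemma}
\begin{proof}
We extend every function on $[1/2,4]$ to $\RR$ along its tangent lines at the endpoints. Put
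\[
B_0=(z-1)^2(z-3)^2(y^2-\ell^2)^2,\qquad B=B_0+\kappa(z-1)^2(z-3)^2y^2,
\]
and let $m^\circ=(1+\eta b-\delta_0B)/z$ on $[1/2,4]$. For a small absolute $\delta_0$ and small $\eta$, its slopes lie in $[-5,-1/20]$ and its values on $M$ lie in $[0.45,0.55]$.

Let $I=[3/4,7/2]$. We claim that $1-zm^\circ\ge(1+z^2)/C$ off $I$. This is clear on $[1/2,4]\setminus I$ and for $z\le0$. On $[0,1/2]$ and $[4,\infty)$, note that $B/z$ is positive at both endpoints, decreasing at $1/2$ and increasing at $4$. So $m^\circ$ lies at least $1/C$ below the corresponding tangent of $1/z$. This gives the lower bounds $(1-2z)^2+z/C$ and $(1-z/4)^2+z/C$, which prove the claim.

Let $\mathsf Sg(z)=\E g(z-\tau\zeta)$. As $\tau\to0$, $\mathsf Sg-g$ tends to zero both uniformly on $\RR$ and in $C^8(I)$. The convergence is uniform over bounded subsets of $C^9[1/2,4]$. Let $\mathsf H$ be Hermite interpolation, by polynomials of degree at most $7$, at the double nodes $1,2-\ell,2+\ell,3$. By Newton's divided-difference formula, $\mathsf H$ is bounded on $C^8(I)$ uniformly in $\ell$. So $\mathsf{HS}$ tends to the identity on these polynomials. For small $\tau$ there is therefore such a polynomial $g$ with
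\[
\mathsf H\big(\mathsf S(m^\circ+g)-m^\circ\big)=0,
\]
and $g\to0$ as $\tau\to0$, uniformly in $(\ell,\kappa,\eta)$.

Take $\phi=m^\circ+g$. The interpolation remainder formula gives $|m-m^\circ|\le o(1)B_0$ on $I$. Also $|m-m^\circ|\le o(1)(1+|z|)$ on $\RR$. For small $\tau$ it follows that $\delta_0B/2\le F\le2\delta_0B$ on $I$, and $F\ge(1+z^2)/C$ off $I$. These bounds imply (a)--(c). For (c), we use that $B\ge\rho^2/C$ on $I\setminus M$ and that $\rho\ge1/2$ on the support of $b$.
\end{proof}

Let $\Psi_\pm(s)=s\pm\eta\sin(2\pi s)$, and define two markets by
\[
f_\pm=\Psi_\pm\circ\phi^{-1},\qquad\Gamma_\pm(\zeta)=\Psi_\pm(\tau\zeta).
\]
Write $m+u_\pm$ for their mean quantities and $P_\pm^z$ for their laws of $Q$ at base price $z$.

\begin{lemma}\label{lem:pair}
We have $|u_\pm(z)|\le C\eta\,\dist(z,\ZZ)$ and $\KL(P_+^z\|P_-^z)\le C\eta^2\dist(z,\ZZ)^2$. Moreover, $\pm u_\pm(2+y)/y\ge\eta/C$ for $0<|y|\le1/20$.
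\end{lemma}
\begin{proof}
In this proof write $z=j+y$ with $j\in\ZZ$ and $|y|\le1/2$, and put $e=-\tau\zeta$. The maps $\Psi_\pm$ are odd and commute with integer shifts. So $Q=\phi(j+s)$, where
\begin{equation}\label{eq:s}
\Psi_\pm(s)=\Psi_\pm(e)+y .
\end{equation}
For small $\eta$, this shows that $s-e$ lies between $y/2$ and $2y$, and that
\[
s-(e+y)=\mp\eta\,(\sin2\pi s-\sin2\pi e).
\]
Since $u_\pm(z)=\E[\phi(j+s)-\phi(j+e+y)]$, the first bound follows. If $|e|,|y|\le1/20$, the difference quotient of $\sin(2\pi\cdot)$ between $e$ and $s$ is at least $\pi$. The integrand divided by $\pm\eta y$ is then at least $\pi/60$, and it is always at least $-24\pi$. For small $\tau$ this proves the last claim.

For the divergence, let $n_\pm(s)=\Psi_\pm^{-1}(\Psi_\pm(s)-y)$. By \eqref{eq:s}, $n_\pm(s)$ has law $N(0,\tau^2)$ in market $\pm$. Use the coordinate $v=n_+(s)$ and write $n_-(s)=v+r(v)$. The function $r$ is $1$-periodic in $v$ and smooth in $(v,y,\eta)$. It vanishes when $y=0$ or $\eta=0$. Hence $|r|+|r'|\le C\eta|y|$. Gaussian integration by parts gives
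\[
\KL(P_+^z\|P_-^z)=\E\Big[\frac{2vr+r^2}{2\tau^2}-\log(1+r')\Big]=\E\Big[\frac{r^2}{2\tau^2}+r'-\log(1+r')\Big]\le C\eta^2y^2 .\qedhere
\]
\end{proof}

Both markets satisfy Assumptions~\ref{ass:demand} and \ref{ass:shock} with an absolute $K$ and $d=1$. They are viable because $m(1)+u_\pm(1)=1$.

\subsection{Proof of Theorem \ref{thm:lower}}
Constants may now depend on the law of $\xi_t$. Put $\bar\sigma=\max\{\sigma,T^{-1/4}\}$ and
\[
\eta=\frac1{\bar\sigma\sqrt T},\qquad\ell=\frac{\min\{1,\bar\sigma^2T^{1/4}\}}{40},\qquad\nu=\frac\eta{\bar\sigma},\qquad\kappa=\frac{\delta_1\eta}\ell,
\]
where $\delta_1\le1/40$ is a small constant. Then $\kappa\le1$, $\eta\le T^{-1/4}\le\bar\sigma$ and $\nu\ell^2\le\bar\sigma^2$. For each fixed $\lambda>0$, $\PP(|c_t|\le\lambda\eta)$ is of order $\nu$. The target rate is
\[
\mathcal R:=T\nu\eta\ell=\tfrac1{40}\min\{\sqrt T,\ T^{1/4}/\sigma,\ \sigma^{-3}\},\qquad\text{and}\qquad\eta\ell\,\mathcal R\le1 .
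\]

\paragraph{Revenue estimates.}
Expected revenue in the two markets is
\[
\Pi_\pm(z,c)=1+\eta b(z)-F(z)-c\,m(z)+(z-c)u_\pm(z).
\]
Let $v_0(c)=1+\max\{-c,-c/3\}$ and $v_1(c)=1+\eta-c\,m(2)$. Evaluate $\Pi_\pm$ at $z=1$, $3$ and $2\pm\ell$. For small $\delta_1$, Lemmas~\ref{lem:base} and \ref{lem:pair} give a constant $\delta_2>0$ with
\begin{equation}\label{eq:V}
V_\pm(c)\ge v_0(c),\qquad V_\pm(c)\ge v_1(c)+\delta_2\eta\ell-C|c|\ell .
\end{equation}
For all $z$ we have $1-c\,m(z)\le v_0(c)+C|c|\rho$ and $|(z-c)u_\pm(z)|\le C\eta\rho$. With Lemma~\ref{lem:base}(b,c), we obtain
\begin{align}
\Pi_\pm&\le v_0(c)-\rho^2/C+C(\eta^2+c^2)&&\text{off }M,\label{eq:off}\\
\Pi_\pm&\le v_1(c)-\kappa y^2/C+C|cy|+(z-c)u_\pm&&\text{on }M,\label{eq:on1}\\
\Pi_\pm&\le v_0(c)-\kappa y^2/C-|c|/15+C\eta&&\text{on }M.\label{eq:on2}
\end{align}

\paragraph{No fee suits both markets.}
Let $|c|\le\lambda\eta$ for a small constant $\lambda$. By \eqref{eq:V}, $V_\pm\ge v_1+\delta_2\eta\ell/2$. Off $M$, \eqref{eq:off} gives $\Pi_\pm\le v_1$ for large $T$. On $M$, one of $u_+(z)$ and $u_-(z)$ is nonpositive. For that sign, \eqref{eq:on1} gives $\Pi\le v_1+Cc^2/\kappa\le v_1+\delta_2\eta\ell/4$. Hence
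\begin{equation}\label{eq:sep}
G_+(z,c)+G_-(z,c)\ge\delta_2\eta\ell/4\qquad\text{for all }z\text{ and all }|c|\le\lambda\eta .
\end{equation}

\paragraph{Information is costly.}
For a large constant $\lambda'$ and all $z$ and $c$, we claim that
\begin{equation}\label{eq:info}
\dist(z,\ZZ)^2\le C\big(G_+(z,c)/\kappa+\eta^2+c^2+\ell^2\,\mathbf 1\{|c|\le\lambda'\eta\}\big).
\end{equation}
Off $M$ this follows from \eqref{eq:V} and \eqref{eq:off}. On $M$ with $|c|>\lambda'\eta$, it follows from \eqref{eq:V} and \eqref{eq:on2}. On $M$ with $|c|\le\lambda'\eta$, the bounds \eqref{eq:V} and \eqref{eq:on1} give $G_+\ge\kappa y^2/C-C\eta|y|-C\eta\ell$. Since $\eta/\kappa=\ell/\delta_1$, this yields $y^2\le C(G_+/\kappa+\ell^2)$.

\paragraph{Conclusion.}
Fix a policy, and let $\PP_\pm$ be the laws of its history. The chain rule, Lemma~\ref{lem:pair} and \eqref{eq:info} give
\[
\KL(\PP_+\|\PP_-)\le C\eta\ell\,\Reg_+(T)+CT\eta^2(\eta^2+\sigma^2+\nu\ell^2)\le C\eta\ell\,\Reg_+(T)+C .
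\]
If $\Reg_+(T)\ge\mathcal R$, we are done. Otherwise the divergence is at most $C$. Let $\Sigma_\pm=\sum_tG_\pm(z_t,c_t)$. The number of rounds with $|c_t|\le\lambda\eta$ is binomial, with mean of order $T\nu\ge\sqrt T$. By \eqref{eq:sep}, there is a constant $\delta_3>0$ such that $\Sigma_++\Sigma_-\ge2\delta_3\mathcal R$ with probability $1-o(1)$. Apply Lemma~\ref{lem:bh} to the event $\{\Sigma_+\ge\delta_3\mathcal R\}$:
\[
\PP_+(\Sigma_+\ge\delta_3\mathcal R)+\PP_-(\Sigma_-\ge\delta_3\mathcal R)\ge\tfrac12e^{-C}-o(1).
\]
Since $\Reg_\pm(T)=\E_\pm\Sigma_\pm$, one of the two regrets is at least $\mathcal R/C$.\qed

\subsection{Proof of Theorem \ref{thm:bounded}}
Let $x_t$ be uniform on $\{1,\dots,N\}$ with $N=\lceil\sqrt T\rceil$. In market $j\in\{0,\dots,N\}$, let $Q=\phi_j(z-\epsilon,x)$, where
\[
\phi_j(v,x)=20-v+100\,(7-v)_+\,\mathbf 1\{x=j\}.
\]
The inverse curves satisfy Assumption~\ref{ass:demand} with an absolute $K$ and $d=\log_2(N+1)$. All these markets are viable for any zero-mean shock.

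Let $E_j$ be the event that the policy ever posts $z_t<8$ in a round with $x_t=j$. Until that happens, markets $0$ and $j$ produce the same observations. So $\PP_0(E_j)=\PP_j(E_j)$.

In market $0$ the optimal base price is $(20+c)/2\ge9.5$, and any $z<8$ loses more than $2$. Thus $\Reg_0(T)\ge2\sum_{j\ge1}\PP_0(E_j)$. Either this is at least $N/2$, or some $j$ has $\PP_j(E_j)\le1/4$.

In the latter case, consider market $j$ at $x=j$. The price $z=4$ earns at least $948$, while any $z\ge8$ earns at most $111$. For large $T$, with probability at least $1/2$ the event $E_j$ fails and the feature $j$ occurs at least $T/(2N)$ times. Hence $\Reg_j(T)\ge200\,T/N=\Omega(\sqrt T)$.\qed

\end{document}
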